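# SHARP MINIMAX REGRET FOR GIBBS DECISIONS UNDER GAUSSIAN SCORE NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy chosen from noisy scores loses entropy-regularized value, and the loss is a reverse Kullback–Leibler (KL) divergence from the population Gibbs distribution. We determine how small this loss can be made. For $k$ alternatives, Gaussian errors of variance $\sigma^2$ and temperature $\tau$, the minimax regret is asymptotic to

$$M=\frac{\sigma^2}{\tau}\,\psi^{-1}\!\Big(\frac{\tau^2\log k}{\sigma^2}\Big),\qquad \psi(s)=-s-\log(1-s),$$

whenever $k$ and $\sigma/\tau$ grow, at any relative speed. The upper bound $M$ holds with no error term for all parameters and all correlations. It is achieved by a softmax at the random temperature $\tau+\lambda/U$, with $U$ uniform. When $\log k$ and $\sigma^2/\tau^2$ are comparable, every fixed temperature is strictly suboptimal, and the usual plug-in softmax can lose 43% more than necessary. With an unrestricted number of alternatives, the minimax regret is exactly $\sigma^2/(2\tau)$ for $\sigma^2\le\frac{15}{4}\tau^2$ and approaches twice this expression at large noise. No such doubling occurs for the forward divergence. We also obtain sharp sample budgets, an adaptive high-probability certificate, and an extension to planning with stochastic transitions.

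## 1 Introduction

The Gibbs distribution $p$ maximizes expected score minus $\tau$ times a KL penalty. When scores are estimated, the standard practice is to insert the estimates into the same formula, producing a plug-in policy $\widehat p$.

Anonymous (2026) recently gave a sharp description of this practice under Gaussian errors. If pairwise score differences have variance at most $\Delta^2$, then $B=\tau D(p\|\widehat p)$ has mean at most $c=\Delta^2/(4\tau)$ and Gamma-type fluctuations at scale $c$, whatever the noise level and the number of alternatives. That work also observes that $B$ is the *apparent gain* from re-optimizing on noisy scores. The *true loss* is the reverse divergence $\tau D(\widehat p\|p)$, which its theorem does not address. The two agree to second order, which prompts our question: *Is $c$ also the price of Gaussian noise in true value, and is the plug-in softmax the rule that pays least?*

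For many alternatives with independent errors, both answers are yes at moderate noise, and both fail at large noise. There the unavoidable loss follows an explicit curve that joins the classical $\sigma\sqrt{2\log k}$ of unregularized selection to the plateau $2c$. A simple rule attains this curve, but no softmax with a preset temperature does. Our contributions are:

- We show that a Pareto mixture of temperatures has regret at most $M$, for every Gaussian covariance and every noise level.
- We prove a matching finite-sample lower bound against all decision rules, using a prior under which a good alternative is hidden among equally valuable groups of poor ones.
- We compute the limiting worst-case regret of the plug-in rule and of the best fixed temperature, and identify a range of noise levels in which the plug-in rule is exactly minimax.
- We derive sample budgets, a data-dependent certificate, and guarantees for planning with known stochastic transitions.

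## 2 Problem setup: choosing a policy from noisy scores

Fix $k\ge2$ alternatives, reference probabilities $q_i>0$ and a temperature $\tau>0$. For scores $r\in\mathbb R^k$ and a probability vector $\pi$, put

$$J_r(\pi)=\pi^\top r-\tau D(\pi\|q),\qquad V_T(r)=T\log\sum\nolimits_i q_ie^{r_i/T}=\max_\pi\{\pi^\top r-TD(\pi\|q)\}.$$

The maximizer of $J_r$ is $p_i\propto q_ie^{r_i/\tau}$. The *regret* of $\pi$ is

$$L(\pi)=J_r(p)-J_r(\pi)=\tau D(\pi\|p). \tag{1}$$

We observe $Y=r+\xi$, where $\xi_i=\langle a_i,G\rangle$ and $G$ is a standard Gaussian vector. Let $\Delta=\max_{i,j}\|a_i-a_j\|$, fix $\sigma>0$ with $\Delta^2\le2\sigma^2$, and write $c=\sigma^2/(2\tau)$. Independent errors of variance $\sigma^2$ have $\Delta^2=2\sigma^2$.

The softmax of the observations at temperature $T$ is $\widehat p^{\,T}_i\propto q_ie^{Y_i/T}$, and the plug-in rule is $\widehat p=\widehat p^{\,\tau}$. Changing $T$ changes only the rule. Regret is always measured with the original $\tau$.

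A *rule* is any measurable map $\widehat\pi$ from observations to probability vectors. For independent $N(0,\sigma^2)$ errors define

$$\mathcal R_k=\inf_{\widehat\pi}\sup_{r\in\mathbb R^k}\mathbb E L(\widehat\pi(Y)),\qquad \mathcal R_\infty=\sup_k\mathcal R_k. \tag{2}$$

These numbers do not depend on $q$, since $\tau\log q_i$ can be added to both $r_i$ and $Y_i$. When studying them we take $q$ uniform, so that $D(p\|q)\le\log k$.

## 3 From the plug-in bound to the minimax regret

### 3.1 The plug-in softmax as a baseline

For every policy,

$$L(\pi)=J_Y(p)-J_Y(\pi)+(\pi-p)^\top\xi. \tag{3}$$

Any law on the features has $\operatorname{tr}\operatorname{Cov}(a)=\frac12\mathbb E\|a_I-a_{I'}\|^2\le\sigma^2$, where $I,I'$ are independent draws. Gaussian integration by parts therefore gives

$$0\le\mathbb E\,(\widehat p^{\,T}-p)^\top\xi=\frac1T\,\mathbb E\operatorname{tr}\operatorname{Cov}_{\widehat p^{\,T}}(a)\le\frac{\sigma^2}{T}. \tag{4}$$

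Since $\widehat p$ maximizes $J_Y$, its expected regret is at most $\sigma^2/\tau$. It is also at most $\mathbb E\max_i\xi_i$. For independent errors this yields

$$\mathbb EL(\widehat p)\le\min\{\sigma^2/\tau,\ \sigma\sqrt{2\log k}\}. \tag{5}$$

### 3.2 Small-noise behavior and the large-noise challenge

The two divergences satisfy $L(\widehat p)+B=(\widehat p-p)^\top\xi$. At small noise each accounts for half of the right side, so the term $\sigma^2/\tau=2c$ in (5) looks wasteful.

An informal example shows that it is not. Take $\tau=1$, a large $\sigma$, about $e^{\sigma^2/2}$ alternatives of score zero, and one of score slightly below $\sigma^2$. The luckiest errors are about $\sigma^2$. The plug-in rule follows them, earning almost no score and almost no entropy, and loses nearly $2c$.

On the same instance the uniform policy loses only about $c$. One might therefore hope that shrinkage, pessimism or a higher temperature restores the value $c$ in general. The results below determine how much any such correction can achieve.

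### 3.3 Main result: the minimax regret and a rule that attains it

The function $\psi(s)=-s-\log(1-s)$ is a strictly convex increasing bijection from $[0,1)$ onto $[0,\infty)$. For $K>0$ put

$$M(K)=\frac{\sigma^2}{\tau}\,\psi^{-1}\!\Big(\frac{\tau^2K}{\sigma^2}\Big). \tag{6}$$

**Theorem 3.1 (Mixing temperatures).** *Let $\lambda=\sigma^2/M(K)-\tau>0$ and*

$$\widetilde p=\int_0^1\widehat p^{\,\tau+\lambda/u}\,du. \tag{7}$$

*For every reference distribution, every covariance with $\Delta^2\le2\sigma^2$, and every score vector with $D(p\|q)\le K$,*

$$\mathbb EL(\widetilde p)\le\int_0^1\mathbb EL(\widehat p^{\,\tau+\lambda/u})\,du\le M(K).$$

To sample from $\widetilde p$, draw $U$ uniformly from $(0,1)$ and then sample from one softmax, at temperature $\tau+\lambda/U$.

**Theorem 3.2 (Minimax regret).** *Let $M=M(\log k)$ and $\log_+x=\max\{\log x,0\}$. For all $k\ge2$ and $\sigma,\tau>0$,*

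$$M-\sigma\sqrt{2\log_+(M/\sigma)}-10\sigma\ \le\ \mathcal R_k\ \le\ M. \tag{8}$$

*In particular, $\mathcal R_k/M\to1$ as $\min\{k,\sigma/\tau\}\to\infty$.*

As $\tau\downarrow0$, $M$ tends to $\sigma\sqrt{2\log k}$. As $k\to\infty$, it tends to $2c$. Because Theorem 3.1 allows any correlations, independent errors are asymptotically least favorable among all errors with the same $\Delta$.

**The cost of a fixed temperature.** Mixing is needed in the whole intermediate range.

**Proposition 3.3 (Preset temperatures are suboptimal).** *Take uniform $q$ and independent $N(0,\sigma^2)$ errors. Let $\sigma/\tau\to\infty$ with $\tau^2\log k/\sigma^2\to\kappa\in(0,\infty)$. Then*

$$\frac{\tau}{\sigma^2}\sup_r\mathbb EL(\widehat p)\to\min\{1,\sqrt{2\kappa}\},\qquad \frac{\tau}{\sigma^2}\inf_{T>0}\sup_r\mathbb EL(\widehat p^{\,T})\to\min_{0<\beta\le1}\phi_\kappa(\beta),$$

*where $\phi_\kappa(\beta)=\kappa(1/\beta-1)+(\beta+\beta^2)/2$. Both limits strictly exceed the minimax limit $\psi^{-1}(\kappa)$.*

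**The doubling.** The condition $\sigma/\tau\to\infty$ in Theorem 3.2 cannot be removed. Let $\mathcal F_\infty$ be defined as in (2), with the forward loss $\tau D(p\|\widehat\pi)$ in place of $L$.

**Theorem 3.4 (Unrestricted action sets).**

1. *For all $\sigma,\tau$, we have $\mathcal F_\infty=c$ and $c\le\mathcal R_\infty\le2c$.*
2. *If $\sigma^2\le\frac{15}4\tau^2$, then $\mathcal R_\infty=c$ and the plug-in rule attains it. If $\sigma^2\le\frac54\tau^2$, then $\mathbb EL(\widehat p)\le c$ under arbitrary correlations.*
3. *As $\sigma/\tau\to\infty$, $\mathcal R_\infty/c\to2$.*

Thus the bound $\mathbb EB\le c$ of Anonymous (2026) is optimal among all rules at every noise level. For regret, the normalized price $\mathcal R_\infty/c$ is constant on an interval of noise levels and later rises toward two. In particular, it is not an analytic function of $\sigma/\tau$.

## 4 Why the formula holds

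Complete proofs are in Appendices A–C. We describe the three ideas behind (8).

**An exact average over temperatures.** Heating the softmax lowers its observed value $J_Y$, and by (4) it also lowers the bound on its selection bias. The mixture (7) is chosen so that the first effect integrates exactly:

$$\int_0^1J_Y(\widehat p^{\,\tau+\lambda/u})\,du=V_{\tau+\lambda}(Y)\ge J_Y(p)-\lambda D(p\|q). \tag{9}$$

The mixture keeps the value guarantee of its coldest temperature, while its selection bias is averaged over hotter ones.

**A background with no preferred level.** Here is the heuristic for the lower bound, with $\sigma=1$. Draw scores from a prior with hazard rate $g(x)$. An observation at height $x+g(x)$ then typically comes from true score $x$ and error $g(x)$. The logarithm of the number of such observations is about $\log k-\int_0^xg-g(x)^2/2$. Spreading the policy over them earns $x$ plus $\tau$ times this entropy. The result is the same at every height precisely when

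$$\int_0^xg(s)\,ds+\tfrac12g(x)^2=\frac x\tau. \tag{10}$$

The solution is $g(x)=\psi^{-1}(\tau x)/\tau$. Under this prior, the score gained by being more selective is cancelled by the entropy lost.

**A good alternative at the edge.** The background runs out at $x=\tau\log k$, where the typical error is $g(\tau\log k)=M$. We plant a few alternatives whose *true* score lies just below the highest *observed* background score. They are worth almost $M$ more than any group of background alternatives, but their observations cannot be picked out. Appendix B makes this argument quantitative.

## 5 Consequences and extensions for decision making

### 5.1 Sample complexity

Suppose that $\sigma^2=\sigma_0^2/n$, as for means of $n$ observations. For a regret target $\epsilon$, let $z=\tau K/\epsilon$, and let $b\in(0,1)$ solve $\psi(b)=zb$, or equivalently $1-b=e^{-(1+z)b}$. The rule (7) has expected regret at most $\epsilon$ as soon as

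$$n\ge b\,\frac{\sigma_0^2}{\tau\epsilon}. \tag{11}$$

Indeed, at $\theta$ times this budget, $M(K)=\epsilon\,\psi^{-1}(\theta\psi(b))/(\theta b)$. By strict concavity, this is at most $\epsilon$ exactly when $\theta\ge1$.

Now take independent errors and let $K=\log k\to\infty$ with $z$ fixed. Theorem 3.2 shows that every rule fails at any fixed $\theta<1$. By Proposition 3.3, the plug-in rule needs $\min\{1,2z\}$ in place of $b$. At $z=1/2$ we have $b\approx0.583$, so mixing temperatures asymptotically saves about 42% of the data.

### 5.2 An adaptive high-probability certificate

A temperature chosen *from the data* can match the mixture without knowing $K$. Fix $0<\delta<1$. For $1\le j\le\lceil\sigma/\tau\rceil$ put

$$T_j=\max\{\sigma/j,\tau\},\qquad x_j=\log\frac{j(j+1)}\delta,\qquad e_j=2\sigma\big(\sqrt{x_j}+\sqrt j\,x_j^{1/4}\big).$$

Let $\widehat\jmath$ minimize the observable quantity

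$$C_j=V_\tau(Y)-J_Y(\widehat p^{\,T_j})+\sigma^2/T_j+e_j,$$

and let $\widehat\pi=\widehat p^{\,T_{\widehat\jmath}}$.

**Corollary 5.1 (Unknown divergence from the reference).** *With probability at least $1-\delta$, we have $L(\widehat\pi)\le C_{\widehat\jmath}$ and, for every positive $K\ge D(p\|q)$,*

$$L(\widehat\pi)\le M(K)+\sigma+e_{\lceil M(K)/\sigma\rceil}.$$

For fixed $\delta$, the right side is $(1+o(1))M(K)$ as $M(K)/\sigma\to\infty$.

### 5.3 Planning with stochastic transitions

Consider a finite MDP with horizon $H$, a fixed initial state, known and possibly stochastic transitions, and a positive Markov reference policy with trajectory law $Q_0$. A history-dependent policy with trajectory law $Q$ has value $\mathbb E_Q\sum_hr_h-\tau D(Q\|Q_0)$. Let $Q_*$ be optimal.

Suppose the reward errors are $\langle a_h(s,a),G\rangle$. Following Anonymous (2026), put $A(\omega)=\sum_ha_h(S_h,A_h)$, and let $\Delta_{\rm traj}$ be its diameter over feasible trajectories.

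**Corollary 5.2 (One random temperature per episode).** *Suppose $\Delta_{\rm traj}^2\le2\sigma^2$ and $D(Q_*\|Q_0)\le K$. With $\lambda$ as in Theorem 3.1, draw $U$ once and follow the soft-optimal policy for the observed rewards at temperature $\tau+\lambda/U$. The expected regret is at most $M(K)$.*

*For $k$ actions, a uniform reference policy, and independent $N(0,\sigma^2)$ errors at each $(h,s,a)$, the largest minimax regret over all such MDPs lies between $H$ times the two bounds in (8).*

## 6 Numerical comparison

Table 1 evaluates the limiting formulas. No simulation is involved.

**Table 1:** Limiting worst-case regret in units of $\sigma^2/\tau$, with $\kappa=\tau^2\log k/\sigma^2$.

| $\kappa$ | minimax, attained by (7) | best fixed temperature | plug-in |
|---|---|---|---|
| 1/8 | 0.420 | 0.466 | 0.500 |
| 1/2 | 0.698 | 0.805 | 1 |
| 1 | 0.841 | 0.963 | 1 |
| 2 | 0.948 | 1 | 1 |

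The minimax column is also a valid upper bound at every finite size. The lower bound in (8) is informative only when $M/\sigma$ exceeds about 12. It therefore concerns exponentially large action sets, such as sets of trajectories or token sequences.

## 7 Related work

**Gibbs distributions under Gaussian noise.** The closest work is Anonymous (2026), from which we take the model, the diameter scale, and the covariance estimates used in (4) and Appendix C.2. Its concentration theorem concerns the forward divergence of the plug-in rule, and its planning bounds assume deterministic transitions. The function $\psi$ appears there as a Gamma log-moment-generating function. Here it arises from (10), and we claim no connection between the two roles. Chu & Raginsky (2026) characterize worst-case expected soft maxima and Gibbs averages of Gaussian processes up to universal constants. Those are properties of a given Gibbs rule, whereas (2) ranges over all rules.

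**KL-regularized learning.** Fast rates under KL regularization have been studied for contextual bandits (Zhao et al., 2024), multi-armed bandits (Ji et al., 2026), and MDPs with a generative model (Liu, 2026). These works treat exploration or unknown transitions, which we do not, and their subject is the order of the error. In our model the order is that of (5). To our knowledge, the leading constant, the optimal rule and the doubling have not been determined before. Without regularization, choosing the largest observation is optimal by classical symmetry arguments (Bahadur & Goodman, 1952). Proposition 3.3 shows that the regularized analogue of this fact is false.

**Averaging exponential weights.** Stein's identity is a standard tool for exponential weights (Leung & Barron, 2006). Averages of Gibbs distributions occur in progressive mixtures and mirror averaging (Juditsky et al., 2008). Schedules of the form $\tau+\lambda/u$ occur in regularized dual averaging (Xiao, 2010), where $u$ is the fraction of data seen. Our rule uses all the data at every temperature. At $\tau=0$, the identity in (9) is thermodynamic integration (Gelman & Meng, 1998). We also use Tweedie's formula (Efron, 2011) and the entropy bound on selection bias of Russo & Zou (2016).

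## 8 Discussion and conclusion

The apparent gain and the true loss caused by Gaussian score noise have the same minimax size at moderate noise and differ by a factor approaching two at large noise. With many alternatives and large noise, the true loss is given by (6), and a one-parameter mixture of temperatures attains it.

We have not determined $\mathcal R_\infty$ at fixed $\sigma^2/\tau^2>15/4$, nor the exact point where it leaves $c$. We also do not know whether the correction $\sigma\sqrt{2\log(M/\sigma)}$ in (8) is the true second-order term.

## References

Anonymous. Sharp concentration for Gibbs distributions under Gaussian score noise. Submission to ICLR 2027, 2026.

R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 23, 1952.

A. Bovier. *Statistical Mechanics of Disordered Systems*. Cambridge University Press, 2006.

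Y. Chu and M. Raginsky. Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611, 2026.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

A. Gelman and X.-L. Meng. Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. *Statistical Science*, 13, 1998.

K. Ji, Q. Zhao, H. Zhao, Q. Di, and Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.

A. Juditsky, P. Rigollet, and A. B. Tsybakov. Learning by mirror averaging. *Annals of Statistics*, 36, 2008.

G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52, 2006.

A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.

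D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11, 2010.

H. Zhao, C. Ye, Q. Gu, and T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625, 2024.

## A Proof of Theorem 3.1

Differentiation gives $\partial_TV_T(Y)=-D(\widehat p^{\,T}\|q)$, and hence

$$J_Y(\widehat p^{\,T})=V_T(Y)+(T-\tau)D(\widehat p^{\,T}\|q)=V_T(Y)-(T-\tau)\partial_TV_T(Y). \tag{12}$$

With $T(u)=\tau+\lambda/u$, the right side is the derivative of $uV_{T(u)}(Y)$. This product vanishes as $u\downarrow0$, because $|V_T(Y)|\le\max_i|Y_i|$. Integration gives the identity in (9). The inequality in (9) follows by using $p$ in the variational formula for $V_{\tau+\lambda}(Y)$.

Combining (3), (4) and (9),

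$$\int_0^1\mathbb EL(\widehat p^{\,T(u)})\,du\le\lambda K+\int_0^1\frac{\sigma^2}{T(u)}\,du.$$

Let $b=\psi^{-1}(\tau^2K/\sigma^2)$, so that $\lambda=\tau(1-b)/b$. Then

$$\lambda K+\int_0^1\frac{\sigma^2}{T(u)}\,du=\frac{\sigma^2}\tau\Big[\frac{1-b}b\,\psi(b)+1+\frac{1-b}b\log(1-b)\Big]=\frac{\sigma^2b}\tau=M(K). \tag{13}$$

Convexity of $L$ gives the bound for $\widetilde p$. □

## B Proof of Theorem 3.2

The upper bound is Theorem 3.1 with $K=\log k$. The inequality $\psi(s)\le s^2$ on $[0,1/2]$ gives $M/\sigma\ge\min\{\sigma/(2\tau),\sqrt{\log k}\}$, so the limit statement follows from (8). It remains to prove the lower bound.

By scaling, take $\sigma=1$. Write $V(r)=\tau\log\sum_ie^{r_i/\tau}$, which differs from $V_\tau$ by a constant. Let $Z$ be a standard Gaussian with density $\varphi$.

### B.1 Reduction to posterior means

**Lemma B.1 (Bayes regret).** *Give the scores of $N\le k$ alternatives an integrable prior, and let $m=\mathbb E[r\mid Y]$. For every event $\mathcal E$ determined by $Y$,*

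$$\mathcal R_k\ge\mathbb E[V(r)-V(m)]\ge\mathbb E\big[\mathbf 1_{\mathcal E}\{V(r)-V(m)\}\big].$$

*Proof.* If $N=k$, every rule satisfies $\mathbb E[J_r(\widehat\pi)\mid Y]=J_m(\widehat\pi)\le V_\tau(m)$, which gives the first inequality. If $N<k$, give the other alternatives a deterministic score, send it to $-\infty$, and use dominated convergence. The second inequality holds because $\mathbb E[V(r)\mid Y]\ge V(m)$ by convexity. □

### B.2 The background prior

For $x\ge0$ put $g(x)=\psi^{-1}(\tau x)/\tau$ and $\Lambda(x)=\int_0^xg$. The function $g$ is increasing and concave, with $g(0)=0$ and $g<1/\tau$. Since $\psi'(s)=s/(1-s)$, we have $g+gg'=1/\tau$. Integrating gives

$$\Lambda(x)+g(x)^2/2=x/\tau. \tag{14}$$

Let $X\ge0$ be independent of $Z$, with $\mathbb P(X>x)=e^{-\Lambda(x)}$. Let $f$ be the density of $X+Z$, and put $m_0(y)=\mathbb E[X\mid X+Z=y]$. Differentiating the convolution gives Tweedie's formula

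$$f'(y)/f(y)=m_0(y)-y. \tag{15}$$

For $y\ge0$ define $x_y$ by $x_y+g(x_y)=y$, and put $x_y=0$ for $y<0$. Both $x_y$ and $y-x_y$ are nondecreasing in $y$, so both are 1-Lipschitz.

**Lemma B.2 (Score and entropy cancel).** *We have $f(y)e^{x_y/\tau}\le1/\tau$ for $y\ge0$, and $0\le m_0(y)\le x_y+1.3$ for all $y$.*

**Interpretation.** An observation at height $y$ is worth at most about $x_y$. Its rarity offsets its Gibbs weight $e^{x_y/\tau}$, so no height contributes much to the partition function of the posterior means.

*Proof.* The joint density of $(X,X+Z)$ is

$$(2\pi)^{-1/2}g(x)e^{-E_y(x)},\qquad E_y(x)=\Lambda(x)+(y-x)^2/2.$$

The function $E_y$ is 1-strongly convex on $[0,\infty)$ and is minimized at $x_y$. For $y\ge0$, its minimum is $x_y/\tau$ by (14). Bounding $g$ by $1/\tau$ and integrating the resulting Gaussian proves the first assertion.

For $z>0$, concavity makes $g(x_y+z)/z$ nonincreasing. Also $E_y'(x_y+z)\ge z$. Hence, given $X+Z=y$ and $X>x_y$, the density of $X-x_y$ is $ze^{-z^2/2}$ times a nonincreasing function. Its mean is therefore at most that of the density $ze^{-z^2/2}$, namely $\sqrt{\pi/2}<1.3$. □

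### B.3 Locating the edge of the background

We may assume that the lower bound in (8) is positive. Then $M>10$ and $\tau<1/M$.

The function $h(t)=\psi(\tau t)/\tau^2=\int_0^tu(1-\tau u)^{-1}du$ satisfies $h(M)=\log k$ and $h(M-1)-h(M-2)>\log2$. We can therefore choose an integer $N\le k$ with

$$\log N=h(A)\quad\text{for some }A\in[M-2,M-1].$$

Put $\bar x=\tau\log N$ and $\bar y=\bar x+A$. Then $g(\bar x)=A$ and, by (14), $e^{-\Lambda(\bar x)}=e^{A^2/2}/N$. Moreover,

$$\bar y=\int_0^A\frac{du}{1-\tau u}\le\int_0^{M-1}\frac{du}{1-u/M}=M\log M,\qquad \frac{A^2}2\le\log N\le A\bar y\le M^2\log M. \tag{16}$$

Define $y_*$ by $\mathbb P(X+Z>y_*)=1/(NA)$.

**Lemma B.3 (The edge).** *We have*

$$\bar y-1\le y_*\le3M\log M\le M^2,\qquad y_*-x_{y_*}\ge A-1,\qquad f(y_*)\ge\frac1{2N}.$$

*Proof.* First,

$$\mathbb P(X+Z>\bar y-1)\ge\mathbb P(X>\bar x)\,\mathbb P(A-1<Z<A)\ge\frac{e^{A^2/2}\varphi(A)}N>\frac1{NA}.$$

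Thus $y_*\ge\bar y-1$.

Next, $\Lambda(\bar x+A)\ge\Lambda(\bar x)+A^2$. Each of the events $\{X>\bar y\}$ and $\{Z>\sqrt{2\log N+A^2}\}$ therefore has probability at most $e^{-A^2/2}/N\le1/(2NA)$. By (16),

$$y_*\le M\log M+M\sqrt{3\log M}\le3M\log M\le M^2.$$

Finally, $y-x_y$ equals $A$ at $\bar y$, so it is at least $A-1$ for all $y\ge y_*$. On this range, (15) and Lemma B.2 give $f'/f\le2.3-A\le-A/2$. Consequently $1/(NA)=\int_{y_*}^\infty f\le2f(y_*)/A$. □

### B.4 Planting good alternatives

Put

$$s=\sqrt{2\log M},\qquad r_*=y_*-s-2,\qquad \varepsilon=2s^2/N.$$

By (16), $\varepsilon\le1/2$. Draw $N$ scores independently. Each equals $r_*$ with probability $\varepsilon$, in which case we call it *planted*, and otherwise has the law of $X$. The posterior mean of $r_i$ is a function $m(Y_i)$ of its own observation.

**Lemma B.4 (Planted alternatives are hidden).** *For $y\le y_*$, the density of $Y_i$ is at most $2f(y)$, and $m(y)\le x_y+1.5$.*

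*Proof.* The posterior odds of being planted are

$$\omega(y)=\frac{\varepsilon\varphi(y-r_*)}{(1-\varepsilon)f(y)},$$

and (15) gives $\omega'/\omega=r_*-m_0$. For $y\le y_*$, Lemmas B.2 and B.3 give

$$0\le m_0(y)\le x_{y_*}+1.3\le y_*-(M-4.3)\le r_*.$$

The last step uses $M-s\ge6.3$, which holds for $M\ge10$. Hence $\omega$ is nondecreasing on this range, and

$$\omega(y)\le\omega(y_*)\le8s^2\varphi(s+2)=\frac{8s^2e^{-2s-2}}{\sqrt{2\pi}\,M}\le1.$$

The density of $Y_i$ is $(1-\varepsilon)f(1+\omega)$, which proves the first claim. Since $r_*\le\frac32Ms^2$ and $s^4e^{-2s}\le16e^{-4}$,

$$m(y)-m_0(y)\le r_*\omega(y)\le\frac{12e^{-2}}{\sqrt{2\pi}}\cdot16e^{-4}<0.2.$$

Lemma B.2 now gives the second claim. □

*Proof of the lower bound.* Let $\mathcal E=\{\max_iY_i\le y_*\}$. Using $\mathbb P(Z>s+2)\le\varphi(s+2)$ and $A\ge0.8M$,

$$\mathbb P(\mathcal E^c)\le\frac1A+2s^2\varphi(s+2)\le\frac{1.5}M. \tag{17}$$

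Given $\mathcal E$, the pairs $(r_i,Y_i)$ are independent, each conditioned on $Y_i\le y_*$. This event has probability at least $1/2$. Jensen's inequality and Lemmas B.4 and B.2 give

$$\begin{aligned}\mathbb E[V(m)\mid\mathcal E]&\le\tau\log\Big\{4N\int_{-\infty}^{y_*}f(y)e^{(x_y+1.5)/\tau}dy\Big\}\\&\le\bar x+1.5+\tau\log\{4(1+y_*/\tau)\}\ \le\ \bar x+2.5.\end{aligned}$$

For the last step, $y_*\le M^2\le\tau^{-2}$ and $\tau\le1/10$, so the logarithmic term is at most $4\tau\log(1/\tau)<1$.

Given $\mathcal E$, each alternative is planted with probability at least $\varepsilon/2$. The probability that none is planted is at most $e^{-N\varepsilon/2}=M^{-2}$. Since $V(r)\ge\max_ir_i\ge0$ and $r_*\le M^2$,

$$\mathbb E[V(r)\mid\mathcal E]\ge r_*-1\ge\bar y-s-4\ge\bar x+M-s-6.$$

Lemma B.1 and (17) now yield

$$\mathcal R_k\ge(1-1.5/M)(M-s-8.5)\ge M-s-10.\qquad\square$$

## C Fixed temperatures and moderate noise

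Throughout this appendix we scale to $\tau=1$ and write $v=\sigma^2$.

### C.1 Proof of Proposition 3.3

**Upper bounds.** For the plug-in rule use (5). For $T=1/\beta\ge1$, let $\mu=\mathbb E(\widehat p^{\,T})^\top\xi$, which lies in $[0,\beta v]$ by (4). The variational formula and Jensen's inequality give $\theta\mu\le\mathbb ED(\widehat p^{\,T}\|q)+\theta^2v/2$ for every $\theta$. Thus $\mathbb ED(\widehat p^{\,T}\|q)\ge\mu^2/(2v)$.

By (3), (12) and $V_T(Y)\ge J_Y(p)-(T-1)\log k$,

$$\mathbb EL(\widehat p^{\,T})\le(T-1)\log k+\mu-(T-1)\frac{\mu^2}{2v}.$$

The right side increases on $[0,\beta v]$. At the endpoint it equals $v\{\phi_\kappa(\beta)+o(1)\}$.

**Lower bounds.** We use the random energy model (Derrida, 1981; Bovier, 2006, Chapter 9). If $\xi_1,\dots,\xi_N$ are independent $N(0,v)$ variables, $v\to\infty$, and $v^{-1}\log N\to\kappa'>0$, then, in probability, $v^{-1}\max_i\xi_i\to\sqrt{2\kappa'}$ and

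$$F_N(t):=\frac1v\log\sum_{i\le N}e^{t\xi_i}\to F(t)=\begin{cases}\kappa'+t^2/2,&|t|\le\sqrt{2\kappa'},\\ |t|\sqrt{2\kappa'},&\text{otherwise.}\end{cases}$$

The $F_N$ are convex and $F$ is continuously differentiable, so the functions and their derivatives converge locally uniformly in probability.

Take any sequence of inverse temperatures and pass to a subsequence converging to $\beta\in[0,\infty]$. Give $N\le k-1$ alternatives score zero and one alternative score $\alpha v>0$. Any others can be removed by sending their scores to $-\infty$ and applying Fatou's lemma.

If $\alpha<F(\beta)/\beta$, the softmax weight of the good alternative tends to zero in probability. The ratio is read as $\infty$ at $\beta=0$ and as $\sqrt{2\kappa'}$ at $\beta=\infty$. At inverse temperature $t$, the entropy within the other $N$ alternatives is $v\{F_N(t)-tF_N'(t)\}$. Divided by $v$, it tends to $(\kappa'-\beta^2/2)_+$. For $\beta=\infty$ this follows because entropy decreases in $t$.

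The optimal score plus entropy is at least $\alpha v$, and regret is nonnegative. Applying Fatou's lemma and then increasing $\alpha$ gives

$$\liminf\frac1v\sup_r\mathbb EL\ge\frac{F(\beta)}\beta-\Big(\kappa'-\frac{\beta^2}2\Big)_+.$$

Let $\beta_0=\min\{1,\sqrt{2\kappa}\}$. If $\beta<\beta_0$, choose $\kappa'=\kappa$ to obtain $\phi_\kappa(\beta)$, which is infinite at zero. If $\beta\ge\beta_0$, choose $\kappa'=\beta_0^2/2$ to obtain $\beta_0=\phi_\kappa(\beta_0)$. The second case includes the plug-in rule. This proves both limits.

**Strictness.** For $0<\beta<1$, the tangent to the concave function $\psi^{-1}$ at $\psi(\beta)$ gives

$$\psi^{-1}(\kappa)\le\beta+\frac{1-\beta}\beta\{\kappa-\psi(\beta)\}<\beta+\frac{1-\beta}\beta\Big\{\kappa-\frac{\beta^2}2\Big\}=\phi_\kappa(\beta).$$

Also $\phi_\kappa(1)=1>\psi^{-1}(\kappa)$, and the minimum of $\phi_\kappa$ is attained. □

### C.2 Proof of Theorem 3.4

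Letting $k\to\infty$ in (8) proves part 3, and (8) also gives $\mathcal R_\infty\le2c$.

**The plug-in rule.** For $z$ in feature space, let $\pi_i(z)\propto p_ie^{\langle a_i,z\rangle/\sigma}$. Let $W$ be the feature $a_I/\sigma$ centered under this law, with covariance $C$, and put $\Theta(z)=\operatorname{tr}C\le1$. Define $D_0(w)=1-\mathbb E\Theta(\sqrt wG)\ge0$.

The heat equation and (4) give

$$\mathbb EB=\frac12\int_0^v(1-D_0(w))\,dw\le\frac v2,\qquad \mathbb E(\widehat p-p)^\top\xi=v(1-D_0(v)).$$

The first formula shows that $\mathcal F_\infty\le c$. Subtracting it from the second,

$$\mathbb EL(\widehat p)=\frac v2-vD_0(v)+\frac12\int_0^vD_0(w)\,dw. \tag{18}$$

Fourth derivatives of a log-partition function are fourth cumulants, so

$$-D_0'(w)=\tfrac12\mathbb E\big[\operatorname{Var}(\|W\|^2)-2\operatorname{tr}C^2\big].$$

For an independent copy $W'$, we have $\|W-W'\|^2\le2$. As in Anonymous (2026, Lemma A.1),

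$$4\Theta^2+2\operatorname{Var}(\|W\|^2)+4\operatorname{tr}C^2=\mathbb E\|W-W'\|^4\le4\Theta.$$

Hence $\operatorname{Var}(\|W\|^2)\le2(1-\Theta)$, and $D_0'\ge-D_0$ for every covariance.

For independent errors the normalized features are orthonormal. With $s_j=\sum_i\pi_i^j$,

$$1-\Theta=s_2,\qquad\operatorname{Var}(\|W\|^2)=4(s_3-s_2^2),\qquad\operatorname{tr}C^2=s_2-2s_3+s_2^2.$$

Since $s_3\le s_2^{3/2}$ and $4x-3x^2-1\le1/3$ for all $x$,

$$-D_0'=\mathbb E[4s_3-3s_2^2-s_2]\le D_0/3.$$

Thus $D_0(w)\le e^{\gamma(v-w)}D_0(v)$ for $w\le v$, with $\gamma=1$ in general and $\gamma=1/3$ for independent errors. If $\gamma v\le5/4$, then $e^{\gamma v}-1\le2\gamma v$, and so $\int_0^vD_0\le2vD_0(v)$. By (18), $\mathbb EL(\widehat p)\le v/2=c$.

**Lower bound for regret.** Let the $r_i$ be independent $N(0,\alpha)$ variables. The posterior variance is $\nu=\alpha v/(\alpha+v)$, and the posterior means $m_i$ are independent $N(0,\alpha-\nu)$ variables. Jensen's inequality gives

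$$\mathbb E\log\Big(\frac1k\sum\nolimits_ie^{m_i}\Big)\le\frac{\alpha-\nu}2.$$

The variable $\log(k^{-1}\sum_ie^{r_i})-k^{-1}\sum_ir_i$ is nonnegative and tends almost surely to $\alpha/2$. Fatou's lemma and Lemma B.1 give $\liminf_k\mathcal R_k\ge\nu/2$. Letting $\alpha\to\infty$ yields $\mathcal R_\infty\ge c$.

**Lower bound for the forward loss.** Use the same prior, realized on an infinite sequence of alternatives. The Bayes rule for the forward loss is $\mathbb E[p\mid Y]$. By symmetry its risk with $k$ alternatives is

$$\mathbb E\big[w_k\log(w_k/\bar w_k)-w_k+\bar w_k\big],\qquad w_k=kp_1,\quad\bar w_k=\mathbb E[w_k\mid Y].$$

Almost surely $w_k\to w=e^{r_1-\alpha/2}$. All these variables have mean one, so the convergence holds in $L^1$. Consequently $\bar w_k\to\bar w=e^{m_1+\nu/2-\alpha/2}$ in $L^1$. The integrand is nonnegative, so Fatou's lemma bounds the lower limit of the risk below by

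$$\mathbb E[w(r_1-m_1-\nu/2)]=\nu/2.$$

Letting $\alpha\to\infty$ gives $\mathcal F_\infty\ge c$. This completes parts 1 and 2. □

## D Proofs of the extensions

### D.1 Proof of Corollary 5.1

Fix $T$, and let $\Phi(z)=V_T\big(r+(\langle a_i,z\rangle)_i\big)-\sum_ip_i\langle a_i,z\rangle$. Convexity gives, for $\eta>0$,

$$(\widehat p^{\,T}-p)^\top\xi=G^\top\nabla\Phi(G)\le\frac{\Phi((1+\eta)G)-\Phi(G)}\eta.$$

Since $\operatorname{tr}\nabla^2\Phi\le\sigma^2/T$, the heat equation bounds the mean of the right side by $(1+\eta/2)\sigma^2/T$. Every gradient of $\Phi$, and every difference of two gradients, has norm at most $\Delta$. The right side is therefore $\Delta(1+1/\eta)$-Lipschitz in $G$. By Gaussian concentration, with probability at least $1-e^{-x}$ it is at most

$$(1+\eta/2)\sigma^2/T+2\sigma\sqrt x\,(1+1/\eta).$$

Take $T=T_j$, $x=x_j$ and $\eta=2x_j^{1/4}/\sqrt j$, and use $\sigma^2/T_j\le\sigma j$. A union bound shows that, with probability at least $1-\delta$,

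$$(\widehat p^{\,T_j}-p)^\top\xi\le\sigma^2/T_j+e_j\qquad\text{for all }j.$$

On this event, (3) and the definition of $\widehat\jmath$ give

$$L(\widehat\pi)\le\min_j\big\{J_Y(p)-J_Y(\widehat p^{\,T_j})+\sigma^2/T_j+e_j\big\}\le C_{\widehat\jmath}. \tag{19}$$

Now fix $K$, take $T(u)$ from Appendix A, and put $j(u)=\lceil\sigma/T(u)\rceil$. Then

$$\tau\le T_{j(u)}\le T(u),\qquad \frac{\sigma^2}{T_{j(u)}}\le\frac{\sigma^2}{T(u)}+\sigma,\qquad j(u)\le\lceil M(K)/\sigma\rceil.$$

By (12), the derivative of $J_Y(\widehat p^{\,T})$ in $T$ is $-(T-\tau)\partial_T^2V_T(Y)$. It is nonpositive for $T\ge\tau$, because $V_T$ is convex in $T$. Hence $J_Y(\widehat p^{\,T_{j(u)}})\ge J_Y(\widehat p^{\,T(u)})$.

Bound the minimum in (19) by its average over $j(u)$. Since $e_j$ increases in $j$, equations (9) and (13) give the result. □

### D.2 Proof of Corollary 5.2

Let $V_T(Y)=\max_Q\{\mathbb E_Q\sum_hY_h-TD(Q\|Q_0)\}$, with maximizer $Q^T$. It is the initial value in the soft Bellman recursion

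$$v_h(s)=T\log\sum\nolimits_aq_h(a\mid s)e^{w_h(s,a)/T},\qquad w_h=Y_h+P_hv_{h+1},\qquad v_{H+1}=0.$$

It is thus smooth in $(T,G)$, and the envelope formula gives $\partial_TV_T=-D(Q^T\|Q_0)$ and $\nabla_GV_T=\mathbb E_{Q^T}A$. Equations (3), (9) and (12) carry over unchanged. Only (4) needs a new argument.

Differentiating the recursion twice in $G$ and unrolling it gives

$$T\,\nabla_G^2V_T=\sum_h\mathbb E_{Q^T}\operatorname{Cov}\big(\nabla_Gw_h(S_h,A_h)\mid S_h\big).$$

Here $\nabla_Gw_h(s,a)$ is the expected sum of the features from time $h$ onward, given $(S_h,A_h)=(s,a)$. Reveal the trajectory one action and one state at a time. The displayed terms are the covariances of the increments of the Doob martingale of $A(\omega)$ at the action steps. The state steps add positive semidefinite terms, so

$$T\,\nabla_G^2V_T\preceq\operatorname{Cov}_{Q^T}(A),\qquad\operatorname{tr}\nabla_G^2V_T\le\frac{\Delta_{\rm traj}^2}{2T}\le\frac{\sigma^2}T.$$

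Gaussian integration by parts gives the bound in (4), and Appendix A proves the first assertion.

For independent time-indexed errors, $\Delta_{\rm traj}^2\le2H\sigma^2$ and $D(Q_*\|Q_0)\le H\log k$. Multiplying both $\sigma^2$ and $K$ by $H$ multiplies (6) by $H$, which gives the upper bound.

For the lower bound, take an MDP with one state and use independent copies of the prior of Appendix B at the $H$ stages. The optimal value is the sum of the stage values, for the true rewards and for their posterior means alike. The Bayes regret in Lemma B.1 is therefore multiplied by $H$. □
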